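# Ranking with ties in Fourier space: a quasi-linear transform for partial rankings of every type

Claude

*Autonomous unpublished manuscript*

## Abstract

A right-invariant kernel between two partial rankings depends only on the contingency table that cross-classifies their items. For rankings of two given types, let $N$ be the number of such tables, which is also the number of relevant Fourier coefficients. We show that the Fourier transform between tables and coefficients, and its inverse, can be computed exactly in $O(N\log^6N)$ arithmetic operations. The bound is uniform over all patterns of ties and does not depend on the number of items. Equivalently, the double cosets of any two Young subgroups of the symmetric group admit a fast Fourier transform. All $N$ values of a kernel can therefore be recovered from its Fourier coefficients at polylogarithmic cost per value.

## 1 Introduction

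Preference data rarely consist of complete orderings. Star ratings sort films into five tiers and leave the rest unrated, an approval ballot sorts candidates into two, and a survey may ask only for the most and least desirable options. In each case the $n$ items fall into classes, with no distinction made inside a class. A list of $k$ items is the special case in which every class but one is a singleton.

Kondor and Barbosa (2010) proposed learning from such data by averaging a right-invariant kernel on the symmetric group $\mathbb S_n$ over the permutations consistent with two partial rankings. Their kernels are specified in Fourier space, so the computational problem is to get from there back to rankings. For two lists of $k$ items they obtained one kernel value in $O((2k)^{2k+3})$ operations, whatever the value of $n$. Their framework allows arbitrary ties, but their algorithm is developed only for lists.

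The general problem is as follows. If two rankings have class sizes $\alpha$ and $\beta$, the kernel is a function on the $N$ contingency tables with these margins. It has $N$ Fourier coefficients, related to its values by an $N\times N$ matrix. Can this matrix always be applied in quasi-linear time? The case $\beta=(1^n)$ is the basic computation in the spectral analysis of partially ranked data (Diaconis, 1989). Fast algorithms are known for several families.

| $\alpha$ | $\beta$ | Operations | Source |
|---|---|---|---|
| $(1^n)$ | $(1^n)$ | $O(n^2N)$ | Maslen (1998), improving Clausen (1989) |
| $(n-k,1^k)$ | $(1^n)$ | $O(N)$ for each fixed $k$ | Clausen & Hühne (2017) |
| $(n-k,k)$ | $(1^n)$ | $O(nN)$ | Iglesias & Natale (2019) |
| $(n-k,k)$ | $(n-k,k)$ | $O(N\log^2N)$ | Driscoll et al. (1997) |
| arbitrary | arbitrary | $O(N\log^6N)$ | Theorem 12 |

For $\beta=(1^n)$ and general $\alpha$, Hansen et al. (2019) give bounds in terms of multiplicities of irreducible representations. In that case the factorization of the Schur transform by Bacon et al. (2006) can also be read as a classical algorithm with overhead polynomial in $n$.

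The difficulty arises when both rankings have ties. Fast transforms on $\mathbb S_n$ handle one item at a time. Breaking the ties of one ranking to make this possible can enlarge the problem exponentially: with three equal tiers on each side, it goes from size $\Theta(n^4)$ to $\Theta(3^n/n)$. Keeping the ties leads, already in this example, to orthogonal polynomials in four variables (see Scarabotti & Tolli, 2007, Section 3.4). We know of no earlier quasi-linear algorithm for this case.

We factor the transform into blocks attached to the cells of the table and identify each block with a polynomial interpolation problem (Section 3). We solve these problems by divide and conquer (Section 4), and add up the costs (Section 5). Our main result is that **for every $\alpha$ and $\beta$, the transform and its inverse take $O(N\log^6N)$ operations, with an absolute implied constant** (Theorem 12). Section 6 gives the consequences for kernels.

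Several of the tools have a history. We index intermediate results by the growth diagrams of Fomin (1995). Iglesias and Natale (2019) used Robinson–Schensted labels for the same purpose, and Aigner and Frieden (2020) studied related weighted growths. Under Schur–Weyl duality our cell weights correspond to the coupling coefficients of Ališauskas et al. (1972). The weight functions of Section 4, with their triangularity and exchange properties, come from the Bethe ansatz (Tarasov & Varchenko, 1997). Related triangular factorizations appear in Maillet and Sanchez de Santos (2000), and related interpolation nodes in Ito and Noumi (2016). The contributions here are the reduction of the transform to this interpolation problem, the fast recursion that solves it, and the uniform bound.

## 2 Partial rankings, tables, and Fourier coefficients

Throughout, $[a,b]$ is an interval of integers, and $\log x$ means $\max(1,\log_2x)$. An **operation** is an addition or a multiplication by a precomputed complex constant. As usual for Fourier transforms on groups, we count operations in a straight-line program, which here depends only on $\alpha$ and $\beta$. Two matrices are **equivalent** if they differ by nonzero scalings of rows and columns.

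### 2.1 Pairs of rankings as tables

A total ranking is a permutation sending items to positions, and a partial ranking $R$ is the set of permutations consistent with it. Its **classes** $X_1,\dots,X_d$ are its tiers, together with the set of unmentioned items if there are any. For a conjunction of several partial rankings we take the common refinement of their classes.

Put $\alpha_i=|X_i|$ and cut $[1,n]$ into consecutive **segments** of these lengths. The **Young subgroup** $\mathbb S_\alpha$ consists of the permutations preserving every segment. If $\pi$ maps each $X_i$ onto the $i$th segment, then $R=R_0\pi$ with $R_0\mathbb S_\alpha=R_0$. We call $(\alpha,R_0)$ the **type** of $R$. A ranking that assigns every item to a tier is **tiered**. Listing its tiers in order of position gives $R_0=\mathbb S_\alpha$.

Let $R'=R_0'\pi'$ have classes $X'_1,\dots,X'_{d'}$ of sizes $\beta_1,\dots,\beta_{d'}$. Averaging a right-invariant kernel $K(\sigma,\sigma')=\kappa(\sigma\sigma'^{-1})$ over $R\times R'$ gives

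$$K(R,R')=\bar\kappa(\pi\pi'^{-1}),\qquad 
\bar\kappa(\sigma)=\frac1{|R_0||R_0'|}\sum_{g\in R_0,\ g'\in R_0'}\kappa(g\sigma g'^{-1}).\tag{1}$$

The function $\bar\kappa$ is constant on each double coset $\mathbb S_\alpha\sigma\mathbb S_\beta$.

The **table** of $\sigma$ is the matrix $A$ in which $A_{ij}$ counts the elements of the $j$th $\beta$-segment that $\sigma$ sends into the $i$th $\alpha$-segment. Double cosets correspond in this way to nonnegative integer matrices with row sums $\alpha$ and column sums $\beta$. The double coset with table $A$ has size $\alpha!\beta!/A!$, where the factorial of an array is the product of the factorials of its entries. The table of $\pi\pi'^{-1}$ is $(|X_i\cap X'_j|)$. We write $N$ for the number of tables.

### 2.2 Tables in Fourier space

We recall some standard facts (Ceccherini-Silberstein et al., 2010). The **content** of a box in a Young diagram is its column index minus its row index. For $\tau\subseteq\lambda$, the space $V_{\lambda/\tau}$ has an orthonormal basis $v_t$ indexed by the standard tableaux of that skew shape. Writing $z_t(a)$ for the content of the box containing $a$, Young's orthogonal representation is given by

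$$(a,a+1)\,v_t=\delta^{-1}v_t+\sqrt{1-\delta^{-2}}\;v_{(a,a+1)t},\qquad \delta=z_t(a+1)-z_t(a).\tag{2}$$

For $\tau=\emptyset$ this is the irreducible representation $\rho_\lambda$ on $V_\lambda$. Cutting tableaux after a fixed number of boxes gives $V_{\lambda/\tau}=\bigoplus_\mu V_{\mu/\tau}\otimes V_{\lambda/\mu}$. Permutations of the letters on either side of the cut act on the corresponding factor.

Write $\tau\sqsubset\lambda$ if $\lambda/\tau$ is a **horizontal strip**, that is, if $\lambda_{j+1}\le\tau_j\le\lambda_j$ for all $j$. By Pieri's rule, the invariant vectors of $V_{\lambda/\tau}$ form a line in this case, and otherwise there are no nonzero invariants.

We identify a set of boxes in a horizontal strip with its set of contents. For a function $g$ of one variable, put $g(Z)=\prod_{z\in Z}g(z)$. Likewise, put

$$\omega(x,y)=\frac{y-x+1}{y-x},\qquad \omega(Y,Z)=\prod_{y\in Y,\ z\in Z}\omega(y,z).$$

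**Lemma 1.** *Let $\tau\sqsubset\lambda$ and $p=|\lambda/\tau|$. Then*

$$h_{\lambda/\tau}=\sum_t\Big(\frac1{p!}\prod_{a<b}\omega(z_t(a),z_t(b))\Big)^{1/2}v_t$$

*is an invariant unit vector. For $0\le q\le p$,*

$$h_{\lambda/\tau}=\binom pq^{-1/2}\sum_{\substack{\tau\subseteq\mu\subseteq\lambda\\|\mu/\tau|=q}}\omega(\mu/\tau,\lambda/\mu)^{1/2}\;h_{\mu/\tau}\otimes h_{\lambda/\mu}.\tag{3}$$

*Every factor $\omega(x,y)$ in these formulas is finite and positive.*

**Proof.** Contents in a horizontal strip are distinct, and they are consecutive only for neighbors in a row. This gives positivity. When $|\delta|>1$, exchanging $a$ and $a+1$ multiplies the coefficient by $\sqrt{(1-\delta^{-1})/(1+\delta^{-1})}$, which gives invariance under (2).

Now sum $\prod_{a<b}\omega(z_a,z_b)$ over all orderings of $p$ variables. Multiplying the sum by the Vandermonde determinant gives an alternating polynomial, so the sum is a polynomial. It stays bounded as any one variable tends to infinity, so it is constant. Moving the variables far apart shows that the constant is $p!$. At the contents of the strip, every nonstandard ordering contains a factor $\omega(z,z-1)=0$. Hence the vector has norm one. Grouping tableaux by their first $q$ boxes gives (3). ■

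For a chain $P=(\emptyset=P_0\sqsubset\dots\sqsubset P_d=\lambda)$ with strip sizes $\alpha$, put $h_P=\bigotimes_i h_{P_i/P_{i-1}}$. These vectors are an orthonormal basis of the $\mathbb S_\alpha$-invariants of $V_\lambda$. Define $h_Q$ similarly for $\beta$. For chains ending at the same $\lambda$, set

$$\Phi_{PQ}(A)=\langle h_P,\rho_\lambda(\sigma)h_Q\rangle,$$

where $\sigma$ is any permutation with table $A$.

If $f$ is constant on double cosets, its Fourier matrix $\widehat f(\lambda)=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$ equals $\sum_{P,Q}\widehat f_{PQ}\,h_Ph_Q^{\top}$, where

$$\widehat f_{PQ}=\sum_A\frac{\alpha!\beta!}{A!}\,\Phi_{PQ}(A)\,f(A).\tag{4}$$

This is the transform that we want to compute and invert. Since $\Phi_{QP}(A^\top)=\Phi_{PQ}(A)$, we may assume $d\le d'$. If $d=1$ then $N=1$, so we also assume $d\ge2$, and put $r=d-1$.

## 3 Factoring the transform

We first split $\Phi$ into one factor for each cell of the table, and then determine the blocks of these factors.

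### 3.1 Cell level structure

Suppose that $\xi\sqsubset\mu\sqsubset\lambda$, $\xi\sqsubset\nu\sqsubset\lambda$ and $|\lambda/\xi|\ge|\mu/\xi|+|\nu/\xi|$. Let $w$ be the permutation of $|\lambda/\xi|$ letters that moves the first $|\nu/\xi|$ past the next $|\mu/\xi|$ and fixes the rest. Define the **cell weight**

$$B^{\mu\nu}_{\lambda\xi}=\big\langle h_{\mu/\xi}\otimes h_{\lambda/\mu},\ w\,(h_{\nu/\xi}\otimes h_{\lambda/\nu})\big\rangle .$$

Given a table $A$, let $n_{ij}=\sum_{i'\le i,\,j'\le j}A_{i'j'}$. A **growth** of $A$ assigns a partition $\Lambda_{ij}$ of $n_{ij}$ to each vertex of the grid $[0,d]\times[0,d']$, so that increasing either coordinate by one adds a horizontal strip. Its boundary is the pair of chains $P_i=\Lambda_{id'}$ and $Q_j=\Lambda_{dj}$. The cell $(i,j)$ has weight $B^{\mu\nu}_{\lambda\xi}$, where

$$\xi=\Lambda_{i-1,j-1},\qquad\mu=\Lambda_{i-1,j},\qquad\nu=\Lambda_{i,j-1},\qquad\lambda=\Lambda_{ij}.$$

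**Proposition 2.** *$\Phi_{PQ}(A)$ is the sum, over growths of $A$ with boundary $(P,Q)$, of the product of the cell weights.*

**Proof.** Along a monotone lattice path $\Gamma$ from $(0,0)$ to $(d,d')$, the numbers $n_{ij}$ cut $[1,n]$ into possibly empty segments. There is one segment for each row of the table and one for each column. Let $\varepsilon_\Gamma$ be the average of the corresponding Young subgroup in the group algebra. The path $\Gamma_0$ through $(d,0)$ gives $\mathbb S_\beta$, and the path $\Gamma_L$ through $(0,d')$ gives $\mathbb S_\alpha$.

Pass from $\Gamma_0$ to $\Gamma_L$ by moving across one cell at a time, so that $L=dd'$. If step $l$ crosses cell $(i,j)$, let $w_l$ be the permutation $w$ of that cell, acting on $[n_{i-1,j-1}+1,n_{ij}]$. It depends only on $A$. It sends the old segment of row $i$ into the new segment of row $i$. It also sends exactly $A_{ij}$ letters there from the old segment of column $j$, whose remaining letters form the new segment of column $j$.

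Follow the letters through any permutation occurring in

$$\varepsilon_{\Gamma_L}w_L\varepsilon_{\Gamma_{L-1}}\cdots w_1\varepsilon_{\Gamma_0}.$$

Exactly $A_{ij}$ letters pass from column $j$ to row $i$, and no letter ever leaves a row. Every such permutation therefore has table $A$. Thus $\Phi_{PQ}(A)$ is the matrix element of this product between $h_P$ and $h_Q$.

Each $\varepsilon_\Gamma$ acts as $\sum_S h_Sh_S^\top$, summed over chains of strips along $\Gamma$. The element $\langle h_{S'},w_lh_S\rangle$ vanishes unless the two chains agree at all common vertices, and then it is the cell weight. Expanding the product proves the claim. ■

Fix $\mu$ with at most $r$ rows, $\nu$ with at most $r+1$ rows, and an integer $c\ge0$. Put $\eta=\mu\cap\nu$ and $\zeta=\mu\cup\nu$. The associated **block** is the matrix $B=(B^{\mu\nu}_{\lambda\xi})$ with

- inputs $\xi$ satisfying $\xi\sqsubset\mu$, $\xi\sqsubset\nu$ and $|\eta/\xi|\le c$;
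- outputs $\lambda$ satisfying $\mu\sqsubset\lambda$, $\nu\sqsubset\lambda$ and $|\lambda/\zeta|=c$.

The strip conditions say that $\lambda_1\ge\zeta_1$, and that $\xi_j$ and $\lambda_{j+1}$ both lie in $[\zeta_{j+1},\eta_j]$. Inputs and outputs are therefore indexed by the same **labels** $m=(m_0,\dots,m_r)$. These are the nonnegative integer vectors with sum $c$ and $m_j\le\eta_j-\zeta_{j+1}$ for $j\ge1$. The correspondence is

$$\xi_j=\eta_j-m_j\quad(1\le j\le r),\qquad\lambda_{j+1}=\zeta_{j+1}+m_j\quad(0\le j\le r).\tag{5}$$

In particular, blocks are square. Matching equal labels is the local rule of the Robinson–Schensted–Knuth correspondence (Fomin, 1995). We consider only nonempty blocks.

**Proposition 3.** *$\Phi$ is a product of $dd'$ matrices of size $N\times N$, each of which is, after reindexing, a direct sum of blocks.*

**Proof.** Process the cells row by row, from left to right. At any time a staircase from $(d,0)$ to $(0,d')$ separates the processed cells from the others. It has one edge in each row and one in each column.

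A **state** consists of partitions at the vertices of the staircase and nonnegative entries in the unprocessed cells. The partitions must be empty on the axes, and must grow by a horizontal strip when a coordinate increases. In each row or column, the size of its strip plus its unprocessed entries must equal the prescribed margin. Initial states are tables, and final states are pairs $(P,Q)$. Following the staircase to $(0,d')$ shows that the partition at $(i,j)$ has at most $i$ rows.

Processing cell $(i,j)$ replaces $(\xi,A_{ij})$ by a partition $\lambda$ of size $|\mu|+|\nu|-|\xi|+A_{ij}$, with weight $B^{\mu\nu}_{\lambda\xi}$. The rest of the state is unchanged. It determines $\mu$, $\nu$ and, through the margins, $c=|\lambda/\zeta|$. Since $A_{ij}=c-|\eta/\xi|$, the transition matrix for each choice of the rest is a block.

Blocks are square, so every stage has $N$ states. Sequences of states correspond to growths, and Proposition 2 identifies the product of the transition matrices with $\Phi$. ■

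### 3.2 Block level structure

Blocks can be large and dense, so we need to know more about their entries. For a given block, define

$$I_j=[x_j,y_j]=[\zeta_{j+1}-j,\ \eta_j-j]\quad(1\le j\le r),\qquad I_0=[x_0,y_0]=[\zeta_1,\ \zeta_1+c].$$

These intervals are disjoint. By (5), the contents of $\lambda/\zeta$ and of $\eta/\xi$ are, respectively,

$$U_m=\bigcup_{j=0}^r[x_j,\ x_j+m_j-1],\qquad D_m=\bigcup_{j=1}^r[y_j-m_j+1,\ y_j].$$

For a partition $\tau$ with $\tau\sqsubset\mu$ and $\tau\sqsubset\nu$, put $G_\tau(z)=\prod_{j=1}^r(z-\tau_j+j)$. This polynomial has one root in each of $I_1,\dots,I_r$. Comparing the roots with the sets above gives

$$G_\tau(\lambda/\zeta)\ne0\iff\tau\sqsubset\lambda,\qquad G_\tau(\eta/\xi)\ne0\iff\tau\subseteq\xi.\tag{6}$$

**Proposition 4.** *The block $B$ is equivalent to a matrix $C$ such that, for every $\tau$ as above,*

$$G_\tau(U_m)=\sum_{m'}C_{mm'}\,G_\tau(D_{m'}).\tag{7}$$

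**Proof.** Fix an output $\lambda$, and let $\varepsilon$ be the average of all permutations acting on $V_{\lambda/\tau}$. We compute

$$\big\langle h_{\mu/\tau}\otimes h_{\lambda/\mu},\ \varepsilon\,(h_{\nu/\tau}\otimes h_{\lambda/\nu})\big\rangle$$

in two ways. Put $Z=|\mu/\tau|!\,|\lambda/\mu|!\,|\nu/\tau|!\,|\lambda/\nu|!$.

First, $\varepsilon$ projects onto the invariants. The answer is zero unless $\tau\sqsubset\lambda$, and in that case (3) gives

$$\frac{\sqrt Z}{|\lambda/\tau|!}\,\big[\omega(\mu/\tau,\lambda/\mu)\,\omega(\nu/\tau,\lambda/\nu)\big]^{1/2}.$$

Second, group the permutations by their $2\times2$ tables $\left(\begin{smallmatrix}a&b\\b'&a'\end{smallmatrix}\right)$, with row sums $|\mu/\tau|,|\lambda/\mu|$ and column sums $|\nu/\tau|,|\lambda/\nu|$. Such a table has probability $Z/(|\lambda/\tau|!\,a!\,b!\,b'!\,a'!)$. One representative fixes the first $a$ letters and moves the next $b'$ past the following $b$. Split $h_{\mu/\tau}$ and $h_{\nu/\tau}$ after $a$ boxes using (3). The matrix element of the representative becomes

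$$a!\Big(\frac{b!\,b'!}{|\mu/\tau|!\,|\nu/\tau|!}\Big)^{1/2}\sum_{\substack{\tau\subseteq\xi\subseteq\eta\\|\xi/\tau|=a}}\big[\omega(\xi/\tau,\mu/\xi)\,\omega(\xi/\tau,\nu/\xi)\big]^{1/2}B_{\lambda\xi}.$$

Here $b=|\mu/\xi|$, $b'=|\nu/\xi|$ and $a'=c-|\eta/\xi|$, so the partitions $\xi$ that occur are exactly the inputs containing $\tau$. The factor $a!$ cancels against the probability. Equating the two answers yields

$$\mathbf 1_{\tau\sqsubset\lambda}\big[\omega(\mu/\tau,\lambda/\mu)\,\omega(\nu/\tau,\lambda/\nu)\big]^{1/2}
=\sum_{\xi\supseteq\tau}\gamma_\xi\big[\omega(\xi/\tau,\mu/\xi)\,\omega(\xi/\tau,\nu/\xi)\big]^{1/2}B_{\lambda\xi},\tag{8}$$

where

$$\gamma_\xi=\frac1{(c-|\eta/\xi|)!}\Big(\frac{|\lambda/\mu|!\,|\lambda/\nu|!}{|\mu/\xi|!\,|\nu/\xi|!}\Big)^{1/2}.$$

This number does not depend on $\lambda$, because all outputs have the same size.

Put $\Delta=\zeta/\eta$, which is a horizontal strip and the disjoint union of $\mu/\eta$ and $\nu/\eta$. Define

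$$\chi_\lambda=\big[\omega(\mu/\eta,\nu/\eta)\,\omega(\nu/\eta,\mu/\eta)\,\omega(\Delta,\lambda/\zeta)\big]^{1/2},\qquad\psi_\tau=\omega(\eta/\tau,\Delta)^{1/2}.$$

These are finite and positive by Lemma 1, applied to the strips $\zeta/\eta$, $\lambda/\mu$, $\lambda/\nu$, $\mu/\tau$ and $\nu/\tau$. The square roots on the left and right of (8) are, respectively,

$$\psi_\tau\chi_\lambda\,\omega(\eta/\tau,\lambda/\zeta)\qquad\text{and}\qquad\frac{\psi_\tau}{\psi_\xi}\,\omega(\xi/\tau,\eta/\xi).$$

The remaining products telescope along each row of $\eta/\tau$ and of $\xi/\tau$:

$$\omega(\eta/\tau,\lambda/\zeta)=\frac{G_\tau(\lambda/\zeta)}{G_\eta(\lambda/\zeta)},\qquad\omega(\xi/\tau,\eta/\xi)=\frac{G_\tau(\eta/\xi)}{G_\xi(\eta/\xi)}.$$

By (6), the denominators are nonzero, and the numerators vanish in exactly the cases excluded in (8). Cancelling $\psi_\tau$ gives (7) with

$$C_{\lambda\xi}=\frac{G_\eta(\lambda/\zeta)}{\chi_\lambda}\;B_{\lambda\xi}\;\frac{\gamma_\xi}{\psi_\xi\,G_\xi(\eta/\xi)}.\qquad■$$

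For example, take $\mu=\nu=(1)$, $r=1$ and $c=2$. The outputs are $(3),(2,1)$, the inputs are $(1),\emptyset$, and

$$B=\begin{pmatrix}1&1\\1&-1/2\end{pmatrix},\qquad C=\begin{pmatrix}2&4\\-1&1\end{pmatrix}.$$

Equation (7) says that $(1-u)(2-u)=2-4u$ and $(1-u)(-1-u)=-1-u$ for $u\in\{-1,0\}$.

## 4 Interpolation on intervals

In this section $I_1,\dots,I_s$ is any list of disjoint nonempty integer intervals $I_j=[x_j,y_j]$, in any order, and $c\ge0$. A label is a vector $m$ with $0\le m_j<|I_j|$ and sum $|m|=c$. Let $M$ be the number of labels, and put $U_m=\bigcup_j[x_j,x_j+m_j-1]$. No $U_m$ contains an upper endpoint $y_j$.

Let $\mathcal P$ be the space of symmetric polynomials in $c$ variables, of degree less than $s$ in each, that vanish whenever the arguments include all points of some $I_j$. We want to pass quickly between a polynomial in $\mathcal P$ and its values at the sets $U_m$.

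### 4.1 Weight functions

Put $p_j(z)=\prod_{i<j}(z-y_i)\prod_{i>j}(z-x_i)$. The **weight function** of a label $m$ is

$$W_m=\sum_{(T_1,\dots,T_s)}\ \prod_jp_j(T_j)\prod_{i<j}\omega(T_i,T_j),\tag{9}$$

where the sum is over divisions of the variables into parts with $|T_j|=m_j$. When (9) is evaluated at distinct numbers, a nonzero term must obey the following rules for the arguments that are present:

1. The part containing $z-1$ is no later than the part containing $z$.
2. The point $x_j$ lies in part $j$ or later.
3. The point $y_j$ lies in part $j$ or earlier.

We call $E=(W_m(U_{m'}))_{m',m}$ the **evaluation matrix**.

**Lemma 5.** *The $W_m$ form a basis of $\mathcal P$, and $E$ is invertible.*

**Proof.** As in Lemma 1, $W_m$ is a symmetric polynomial. Its degree in each variable is less than $s$, since $\omega$ tends to $1$ at infinity. If the arguments are distinct and include $I_j$, the three rules force all of $I_j$ into $T_j$, which is too small. By continuity, $W_m\in\mathcal P$.

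At $U_{m'}$, rules 1 and 2 put the points of $I_j$ in parts $j$ or later. Thus $W_m(U_{m'})\neq0$ implies $m_1+\dots+m_j\le m_1'+\dots+m_j'$ for all $j$, and $E$ is triangular. When $m=m'$, only the term with $T_j=U_m\cap I_j$ survives. It is nonzero, because $p_j$ has no root in $I_j$ and points of $U_m$ in different intervals differ by at least two. Hence $E$ is invertible.

It remains to show that $\dim\mathcal P\le M$. Suppose $F\in\mathcal P$ vanishes at every $U_m$. We show by downward induction on $|m|\le c$ that $F(U_m,\cdot)$ is identically zero whenever $0\le m_j<|I_j|$ for all $j$. If $|m|<c$, then as a polynomial in the next variable it vanishes at the $s$ distinct points $x_j+m_j$. This follows from the induction hypothesis when $m_j+1<|I_j|$, and from the definition of $\mathcal P$ otherwise. Its degree is less than $s$, so it is zero. Taking $m=0$ gives $F=0$. ■

### 4.2 Reordering the intervals

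The space $\mathcal P$ and the sets $U_m$ do not depend on the order of the list, but the basis does. To change basis we use a standard fact (Bostan & Schost, 2005). For distinct complex numbers $\theta_0,\dots,\theta_{L-1}$, the **Newton matrix** $\big(\prod_{v<b}(\theta_a-\theta_v)\big)_{0\le a,b<L}$ and its inverse can be applied in $O(L\log^2L)$ operations.

**Lemma 6.** *The change of basis caused by exchanging two adjacent members of the list takes $O(M\log^2M)$ operations.*

**Proof.** First let $s=2$. At $U_{m'}$ the only possible term of (9) has $T_1=[x_1,x_1+m_1-1]$. With $z_j=x_j+m_j'\in I_j$, telescoping gives

$$W_m(U_{m'})=\frac{p_2(U_{m'})}{m_1!}\prod_{a=x_1}^{x_1+m_1-1}\frac{(z_1-a)(z_2-a)}{y_1-a}.$$

Both sides vanish if $m_1>m_1'$. The sum $S=z_1+z_2$ is the same for all labels, and

$$(z_1-a)(z_2-a)=\theta(z_1)-\theta(a),\qquad\text{where }\theta(z)=z(S-z).$$

For $a\in I_1$ this is zero only when $a=z_1$. The possible values of $m_1$ form an interval. The factors that occur for the least of these values are nonzero and common to all columns, so they can be absorbed into a row scaling. Hence $E$ is equivalent to a Newton matrix with distinct nodes. To change basis, evaluate in one order and interpolate in the other.

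For general $s$, exchange $I_j$ and $I_{j+1}$. We have $p_j=g\cdot(z-x_{j+1})$ and $p_{j+1}=g\cdot(z-y_j)$, where $g$ and all the other $p_i$ are unaffected by the exchange. In (9), first sum over the ways of splitting $T=T_j\cup T_{j+1}$. This produces the weight function of the list $(I_j,I_{j+1})$ in the variables $T$, multiplied by factors that depend on neither the splitting nor the exchange.

The change of basis is therefore a direct sum of two-interval changes, one for each choice of the other coordinates of $m$. Their sizes add up to $M$. ■

### 4.3 Cutting an interval

Cut one interval $I_j=[x,y]$ into nonempty pieces $I^-=[x,x+h-1]$ and $I^+=[x+h,y]$. Call a label **low** if $m_j<h$, and **high** otherwise.

The low labels are the labels of the **lower problem**, in which $I^-$ replaces $I_j$. After subtracting $h$ from $m_j$, the high labels are those of the **upper problem**, in which $I^+$ replaces $I_j$ and $c-h$ replaces $c$.

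**Lemma 7.** *Let $E$ and $\tilde E$ be the evaluation matrices with the cut interval placed first and last, respectively. With low labels listed before high labels,*

$$E=\begin{pmatrix}E^-&0\\ *&E^+\end{pmatrix},\qquad\tilde E=\begin{pmatrix}\tilde E^-&*\\0&\tilde E^+\end{pmatrix}.$$

*The matrices $E^-,\tilde E^-$ are equivalent to evaluation matrices of the lower problem, and $E^+,\tilde E^+$ to evaluation matrices of the upper problem.*

**Proof.** Suppose the interval is first. In $W_m(U_{m'})$, rules 1 and 2 force $T_1=[x,x+m_1-1]$. This requires $m_1\le m_1'$, which gives the zero block.

If both labels are low, each term equals the corresponding term of the lower problem times

$$\frac{\phi(U_{m'})}{\phi(T_1)},\qquad\text{where }\phi(z)=\frac{z-y}{z-(x+h-1)}.$$

If both are high, then $I^-\subseteq T_1$, and each term equals the corresponding term of the upper problem times

$$p_1(I^-)\,\frac{\omega(I^-,U_{m'}\setminus I^-)}{\omega(I^-,T_1\setminus I^-)}.$$

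In both cases the multiplier is a function of $m'$ times a function of $m$. These functions are finite and nonzero: the sets $U_{m'}$ and $T_1$ avoid $y$ and $x-1$, and for low labels they also avoid $x+h-1$.

Now suppose the interval is last. All its points in $U_{m'}$ must lie in $T_s$, so $m_s'\le m_s$, which gives the other zero block. No $p_i$ involves $y$, so $\tilde E^-$ is exactly an evaluation matrix of the lower problem.

For high labels, the points of $I^-\subseteq T_s$ contribute the nonzero constant $p_s(I^-)$. For every $z$ in an earlier part, they also contribute

$$\omega(z,I^-)=\frac{z-x-h}{z-x}.$$

This replaces the factor $z-x$ of $p_i(z)$ by $z-(x+h)$, as the upper problem requires. ■

Neither starred block has to be computed. We can obtain the low values from one order and the high values from the other.

**Proposition 8.** *$E$ and $E^{-1}$ can be applied in $O\big(s(s+\log M)\,M\log^2M\big)$ operations.*

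**Proof.** To cut an interval, first move it to the front of the list. Let $J$ be the change of basis that then moves it to the end, so that $E=\tilde EJ$. Using superscripts for the low and high parts of a vector, Lemma 7 gives

$$Ev=\begin{pmatrix}E^-v^-\\\tilde E^+(Jv)^+\end{pmatrix},\qquad 
E^{-1}v=J^{-1}\begin{pmatrix}(\tilde E^-)^{-1}v^-\\0\end{pmatrix}+\begin{pmatrix}0\\(E^+)^{-1}v^+\end{pmatrix}.$$

Either task thus reduces to one lower and one upper problem, whose sizes add up to $M$. By Lemma 6, the reduction costs $O(sM\log^2M)$.

If $M=1$, one multiplication suffices. Otherwise, choose a coordinate that is not constant on the labels, and a median of its values. At most two cuts separate the labels below, at, and above the median. The first and third groups have at most $M/2$ labels each. The second has one more constant coordinate than before. There are therefore at most $s+\log_2M$ such rounds, and in each round the subproblems have total size at most $M$. ■

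## 5 Complexity

### 5.1 The cost of one block

**Proposition 9.** *A block of size $M$ is invertible. It and its inverse can be applied in $O\big(d(d+\log M)\,M\log^2M\big)$ operations.*

**Proof.** Apply Section 4 to the intervals of Section 3.2, listed as $(I_1,\dots,I_r,I_0)$. Then $s=d$, and the labels are those of the block.

For a symmetric polynomial $F$, let $\partial F$ be the coefficient of the $r$th power of one of its variables. Define a map $H$ on $\mathcal P$ by

$$(HF)_m=(\partial^{m_0}F)(D_m),$$

and regard $E$ as the map $F\mapsto(F(U_m))_m$.

The polynomial $F_\tau(z_1,\dots,z_c)=\prod_aG_\tau(z_a)$ belongs to $\mathcal P$. Indeed, $G_\tau$ has degree $r$ and a root in each of $I_1,\dots,I_r$, while the condition for $I_0$ is vacuous because $|I_0|>c$. Since $G_\tau$ is monic, (7) says that $EF_\tau=CHF_\tau$.

Let $\tau$ range over the $M$ inputs of the block. By (6), the vectors $HF_\tau$ form a matrix that is triangular with respect to inclusion, with nonzero diagonal. As $\dim\mathcal P=M$, these $F_\tau$ are a basis of $\mathcal P$ and $H$ is invertible. Consequently

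$$C=EH^{-1}.$$

By Propositions 4 and 8, it remains to apply $H$ and $H^{-1}$ in the basis of weight functions.

Every $p_j$ is monic of degree $r$. Sending one variable to infinity in (9) gives $\partial W_m=\sum_{j:\,m_j>0}W_{m-e_j}$, where $e_j$ is a unit vector. At a set $D_{m'}$, rules 1 and 3 force the last part, the one belonging to $I_0$, to be empty. Let $W_q^\circ$ denote the weight functions of the shorter list $(I_1,\dots,I_r)$. For $F=\sum_mv_mW_m$ we obtain

$$(HF)_{m'}=m_0'!\prod_{z\in D_{m'}}(z-x_0)\sum_{|q|=c-m_0'}W^\circ_q(D_{m'})\,u_q,\tag{10}$$

where

$$u_q=\sum_{m:\ m_j\ge q_j\ (1\le j\le r)}\ \frac{v_m}{m_0!}\prod_{j=1}^r\frac1{(m_j-q_j)!}.\tag{11}$$

Both $q$ and $(m_1,\dots,m_r)$ range over the set $\{q:0\le q_j<|I_j|,\ |q|\le c\}$. It has $M$ elements and is closed under decreasing a coordinate. After a diagonal scaling, (11) can therefore be performed one coordinate at a time within this set. Along each line it is a triangular Toeplitz matrix with entries $1/a!$, whose inverse has entries $(-1)^a/a!$. Fast convolution performs either direction in $O(rM\log M)$ operations.

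Apart from a nonzero scaling, (10) is a direct sum of matrices $(W_q^\circ(D_{m'}))$, one for each value of $m_0'$, of total size $M$. Reflect the intervals by $z\mapsto-z$ and reverse their list. This turns the sets $D$ into the sets $U$ of the reflected problem. Since $\omega(-y,-x)=\omega(x,y)$, it preserves (9) up to sign. Each summand is thus an evaluation matrix up to sign, and Proposition 8 applies. ■

### 5.2 Removing the dependence on $n$

We cannot afford even $N$ operations at every cell. For example, $\alpha=(n-1,1)$ and $\beta=(1^n)$ give $N=n$ tables but $2n$ cells. In such cases, however, most blocks have size one. Put $k=n-\max_i\alpha_i$.

**Lemma 10.** *Over all the factors in Proposition 3, the blocks of size at least two have total size at most $2Nd\min(d',k)$.*

**Proof.** Call a label **active** if it differs from $(c,0,\dots,0)$. In a block of size at least two, at least half the labels are active. Matching equal input and output labels joins the states into $N$ disjoint sequences, each of which is a growth. It suffices to show that each sequence has at most $d\min(d',k)$ active labels.

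The bound $dd'$ is immediate. For the other bound, put $b(\lambda)=\sum_j(j-1)\lambda_j$. At a cell with label $m$, equation (5) gives

$$b(\lambda)-b(\mu)-b(\nu)+b(\xi)=m_1+\dots+m_r.$$

The right side is at least one if the label is active, and zero otherwise. Summed over all cells, the left side telescopes to $b(\Lambda)$, where $\Lambda$ is the final shape. This shape has at most $d$ rows. It contains a horizontal strip of size $\max_i\alpha_i$, so its first row has length at least $n-k$. Hence $b(\Lambda)\le dk$. ■

**Lemma 11.** *We have $d!\le N$ and $\min(d',k)\le2\log_2N+1$.*

**Proof.** Place any $d\times d$ permutation matrix in the first $d$ columns, and add one fixed table with the remaining margins. This gives $d!$ different tables.

Next put $p=\min(k,\lfloor d'/2\rfloor)$. There are $p$ disjoint pairs in $[1,n]$, each meeting two different $\alpha$-segments. If some segment has length at least $n/2$, pair elements outside it with elements inside it. Otherwise pair $a$ with $a+\lceil n/2\rceil$.

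Assign to these pairs $p$ disjoint pairs of columns. This specifies $p$ subtables of size $2\times2$, in each of which we place either of the two permutation matrices. The margins used are independent of the choices and do not exceed $\alpha,\beta$. Adding one fixed table with the remaining margins gives $2^p$ different tables. Finally, $\min(d',k)\le2p+1$. ■

**Theorem 12.** *Let $\alpha$ and $\beta$ be compositions of $n$ with $d$ and $d'$ positive parts, where $2\le d\le d'$. Let $k=n-\max_i\alpha_i$, and let $N$ be the number of tables with margins $\alpha,\beta$. The Fourier transform (4) on $\mathbb S_\alpha\backslash\mathbb S_n/\mathbb S_\beta$ and its inverse can be computed exactly in*

$$O\big(d^2\min(d',k)\,N\log^3N\big)=O(N\log^6N)$$

*operations. The implied constants are absolute.*

**Proof.** Scale the input by $\alpha!\beta!/A!$ and apply the factors of Proposition 3. Every block has size $M\le N$, and $d=O(\log N)$ by Lemma 11. By Proposition 9, a block therefore costs $O(dM\log^3N)$. Lemma 10 gives the first bound for the total cost of the blocks of size at least two.

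A block of size one is a nonzero scalar. Along each sequence of matched states, combine every maximal run of these scalars into one precomputed constant. A run ends either at an output of the transform or at an input of a larger block. The runs thus require at most $N+2Nd\min(d',k)$ multiplications.

For the inverse, apply the inverse blocks in reverse order and undo the scaling. Lemma 11 gives the second bound. ■

For a bounded number of classes on both sides, the cost is $O(N\log^3N)$. The theorem is optimal up to logarithmic factors: the coefficient at $\lambda=(n)$ involves every input, so $N-1$ additions are necessary.

## 6 Applications to kernels

Write $\widehat R_0$ for the Fourier transform of the indicator function of $R_0$. By (1),

$$\widehat{\bar\kappa}(\lambda)=\frac{\widehat R_0(\lambda)^\top\,\widehat\kappa(\lambda)\,\widehat{R_0'}(\lambda)}{|R_0||R_0'|}.\tag{12}$$

Applying the inverse transform to $\bar\kappa$ gives the following.

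**Corollary 13.** *For any right-invariant kernel and any two types of partial rankings, all $N$ kernel values can be computed from the coefficients $\widehat{\bar\kappa}_{PQ}$ in $O(N\log^6N)$ operations. Each later evaluation of $K(R,R')$ is a lookup at the table $(|X_i\cap X_j'|)$.*

For two lists of $k$ items, $\alpha=\beta=(n-k,1^k)$. The vectors $h_P$ are then the basis vectors whose tableaux begin with $1,\dots,n-k$ in the first row. The input to Corollary 13 is therefore, up to normalization, the one assumed in Theorem 13 of Kondor and Barbosa (2010). When $n\ge2k$,

$$N=\sum_{\ell=0}^k\binom k\ell^2\ell!\ \le\ k!\sum_{j\ge0}\frac{k^j}{j!^2}\ \le\ k!\,e^{2\sqrt k}.$$

Their explicit operation count for one value grows as $k!\,16^{k+o(k)}$. Corollary 13 computes all the values in $k!\,e^{O(\sqrt k)}$ operations.

For a bi-invariant kernel, $\widehat\kappa(\lambda)=\kappa_\lambda I$, and the matrices in (12) need not be supplied. This covers the diffusion kernel generated by all transpositions, whose eigenvalues $\kappa_\lambda$ have a closed form (Kondor & Barbosa, 2010, Proposition 3). Define the **overlap** of a table $A$ as $o(A)=|R\cap R'|/(|R||R'|)$, for any $R,R'$ of the given types with that table.

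**Corollary 14.** *Let $K$ be bi-invariant, with the numbers $\kappa_\lambda$ given. Convolution by $\kappa$ on functions of tables takes $O(N\log^6N)$ operations. In particular, the following tasks have this cost.*

1. *Computing all kernel values for two types from their overlaps.*
2. *Multiplying a vector by the Gram matrix of all $N=n!/\alpha!$ tiered rankings with tier sizes $\alpha$, or by its inverse when it exists.*

**Proof.** To convolve, transform, multiply each coefficient by its $\kappa_\lambda$, and invert. The overlap is (1) for the delta function at the identity, so (12) gives $\bar\kappa=\kappa\star o$. This proves the first statement. For the second, take $\beta=(1^n)$. The Gram matrix then acts on left $\mathbb S_\alpha$-invariant functions by $f\mapsto(\kappa\star f)/\alpha!$, so the transform diagonalizes it. ■

The overlaps are explicit in the principal cases. For tiered rankings with arbitrary tier sizes, $|R\cap R'|$ equals $A!$ when $A$ is the table of the identity, and is zero otherwise.

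For two lists that specify only the relative order of their own items, the intersection is empty if they order their common items differently. Otherwise the common items cut both lists into corresponding gaps. If the $i$th gaps contain $a_i$ and $a_i'$ items, and $u$ distinct items are mentioned altogether, then

$$|R\cap R'|=\frac{n!}{u!}\prod_i\binom{a_i+a_i'}{a_i}.$$

In both cases the transposition kernel is obtained without forming any representation matrix of $\mathbb S_n$.

The same convolution algorithm gives the exact distribution, at any time and from any initial distribution, of the random transposition chain on contingency tables (Diaconis & Simper, 2022).

## 7 Conclusions

For partial rankings of any two types, passing between kernel values and Fourier coefficients costs only a polylogarithmic factor more than listing them. Ties never have to be broken. Each cell of the table contributes interpolation problems, and the two opposite triangular forms of Lemma 7 let us split these problems without enlarging them.

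The result concerns exact arithmetic with precomputed constants, and we have not analyzed numerical stability. The specialized algorithms listed in Section 1 can have smaller overhead in their own cases. For kernels that are not bi-invariant, including diffusion along adjacent transpositions, the Fourier coefficients remain an input. Two natural next questions are whether the transform has a numerically stable version of comparable cost, and how far the exponent six can be reduced.
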